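# Universal Networks for Linear Programming with a Fixed Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract** We study network flow problems with a fixed number $k\ge2$ of objectives and supplies encoded in binary. We construct a single network with $L^{k-1+o(1)}$ arcs whose weight space decomposition refines the arrangement of all hyperplanes with $L$-bit integer coefficients, and prove that the exponent $k-1$ is best possible. One network of polynomial size thus refines the decompositions of all bounded $k$-objective linear programs of a given encoding length. Every continuous piecewise linear function of the weights with integer coefficients of polynomial length that can be evaluated in polynomial time is an optimal dual variable of a network of polynomial size. Finally, the largest number of efficient extreme points of a network with $m$ arcs and costs 0 or 1 is $m^{k(k-1)}$ up to a polylogarithmic factor.

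**Keywords** Multiobjective linear programming · Network flows · Weight space decomposition · Universality

## 1 Introduction

The efficient extreme points of a multiobjective linear program divide the space of weights into cells, one for each point [1]. Several exact methods are organized around this decomposition [2, 3].

Ehrgott, Puerto and Rodríguez-Chía [4] compute it by a primal-dual simplex method, which carries a dual solution $u(\lambda)$ that is piecewise affine in the weights $\lambda$. They aimed at network problems, especially with three criteria, hoping that the advantages of network structure would survive the passage to several objectives. Each restricted primal problem does retain these advantages. This leaves the question of whether network structure also simplifies the objects being computed. Which decompositions and which functions $u(\lambda)$ can a small network have? How many cells can there be when the costs are small integers, the case in which the single objective primal-dual method needs few phases?

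Two objectives already allow exponentially many cells [5–7], and such examples can be modified to encode NP-complete problems [8]. These results concern particular, highly regular decompositions. Universality is known for three-way transportation problems [9], which are not totally unimodular. Representations of polytopes by flows were studied in [10], with exponential lower bounds for uncapacitated networks having one source and one sink.

The work closest to ours concerns differences of two linear programs, introduced by Hertrich and Loho [11]. It was recently shown in [12] that efficient optimization, for instance over matchings, yields $(\max,+,-)$ circuits and hence such differences of polynomial size. That result does not need a fixed dimension. However, its circuits may add two computed values, and the constraints describing such an addition are not those of a network.

In this paper we answer the questions above for every fixed number $k\ge 2$ of objectives.

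- The smallest network whose decomposition refines the arrangement of all hyperplanes with $L$-bit integer coefficients has $L^{k-1+o(1)}$ arcs (Theorems 3.1 and 3.2). For three criteria, $O(L^2)$ arcs suffice.
- Every continuous piecewise linear function with integer coefficients of polynomial length that can be evaluated in polynomial time is a component of $u(\lambda)$ for a network of polynomial size (Theorem 3.3). For example, the weighted sum value of a $k$-objective nonbipartite matching problem with integer costs is the cost of shipping one additional unit in such a network.
- A network with $m$ arcs and costs 0 or 1 can have $m^{k(k-1)}/(\log m)^{O(1)}$ efficient extreme points (Theorem 5.1). Up to the logarithmic factor, this attains the bound obtained by counting edge directions as in [13]. We know of no earlier lower bound whose exponent is superlinear in $k$. For three criteria the exponent is 6, while for unit capacities and integer supplies it is at most $3/2$ by Andrews' theorem [14].

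Our networks have supplies of polynomial encoding length but exponential magnitude. The constructions therefore do not apply to assignment or shortest path problems.

We use several known ideas. Geometrically decreasing flows simulate circuits in [15], the reduction of the weight vector in Sect. 3 is that of Frank and Tardos [16], and the lower bound uses region growing [17]. The main new step is to carry out a Diophantine reduction of the weights inside the node potentials of a network.

## 2 Multiobjective Network Flow Problems

Throughout, $k\ge2$ is fixed and constants may depend on $k$. We write $\|\cdot\|$ for the maximum norm and $e_i$ for a unit vector. Logarithms have base 2. On a directed graph with arc set $E$ we consider

$$
\begin{array}{lll}
(\mathrm{MONF}) & \min & \sum_{e\in E} c_e x_e,\\
& \text{s.t.} & \sum_{e \text{ enters } i}x_e-\sum_{e\text{ leaves } i}x_e=b_i \quad\text{for all nodes } i,\\
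&& 0\le x_e\le \bar x_e \quad \text{for all } e\in E,
\end{array}
$$

where $c_e\in\mathbb R^k$ and capacities may be infinite. The problem with scalar costs $\lambda^Tc_e$ is called $\mathrm P(\lambda)$. We assume that it has an optimal solution for all $\lambda>0$. If all capacities are infinite, its dual is

$$
(\mathrm D(\lambda))\qquad \max\ b^Tu\quad\text{s.t.}\quad u_j-u_i\le\lambda^Tc_e\ \text{ for } e=(i,j)\in E,\qquad u_0=0,
$$

where 0 is a distinguished node.

Let $Y\subset\mathbb R^k$ be the set of objective vectors of feasible flows. A *cell* is a cone $\{\lambda\ge0:\lambda^Ty\le\lambda^Ty'\ \forall y'\in Y\}$, with $y\in Y$, that has nonempty interior. The cells correspond bijectively to the efficient extreme points of $Y$. Put

$$Z_L=\{z\in\mathbb Z^k:0<\|z\|\le2^L\}.$$

We call MONF *$L$-universal* if no hyperplane $z^T\lambda=0$ with $z\in Z_L$ meets the interior of a cell.

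A *cycle* may traverse arcs in either direction, and its cost is the signed sum of their cost vectors. A feasible flow is optimal for $\mathrm P(\lambda)$ if and only if it cannot be augmented along a cycle of negative weighted cost.

Our networks are described by circuits. A *min-max circuit* is a sequence of functions of $\lambda\in\mathbb R^k$, called gates. It starts with $g_0=0$, and each of $g_1,\dots,g_n$ has one of the forms

$$g_i=g_j+c^T\lambda\ \ (c\in\mathbb Z^k),\qquad g_i=\min\{g_j,g_l\},\qquad g_i=\max\{g_j,g_l\},$$

with $j,l<i$. Notice that two gates cannot be added.

The associated network has nodes $0,\dots,n$ and infinite capacities. In the three cases we introduce, respectively, the arc $(j,i)$ of cost $c$, the arcs $(j,i),(l,i)$ of cost 0, or the arcs $(i,j),(i,l)$ of cost 0. We set $b_i=2^{n+1-i}$ in the first two cases and $b_i=-2^{n+1-i}$ in the third. Finally, $b_0=-\sum_{i\ge1}b_i$.

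**Lemma 2.1** *This network is acyclic, feasible and nondegenerate. For every $\lambda\in\mathbb R^k$, the unique optimal solution of $\mathrm D(\lambda)$ is $u_i=g_i(\lambda)$. Every gate is linear on every cell. These statements remain true if one $b_v$, $v\ge1$, is increased by 1 and $b_0$ is decreased by 1.*

*Proof* The arcs joining a node to smaller nodes all enter it or all leave it. Considering the largest node on a cycle shows that there is no directed cycle.

Let $S\subseteq\{1,\dots,n\}$ have smallest element $i$. Since $|b_i|-\sum_{j>i}|b_j|=2$, the sum $b(S)$ is nonzero and has the sign of $b_i$, also after the modification. In a basic solution every tree arc carries $\pm b(S)$ for some such $S$. This proves nondegeneracy.

The vector $u=g(\lambda)$ is dual feasible, and each node $i\ge1$ has a tight arc joining it to a smaller node. Choosing one such arc for each $i$ gives a spanning tree rooted at 0, in which $i$ is the smallest node of its subtree. By the sign property, the flow on this tree is positive. Complementary slackness shows that this flow and $u$ are optimal, and that $u$ is unique.

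Each cell has a basic solution that is optimal throughout the cell. All its tree arcs carry flow, so they are tight and express $u$ linearly in $\lambda$. □

Fix $\lambda$. A pair of gates $(g^0,g^1)$ is a *signal of amplitude* $A>0$ for a bit $\beta$ if $g^\beta\ge A$ and $g^{1-\beta}\le-A$. Exchanging the gates negates the bit, and $(\max\{g^0,h^0\},\min\{g^1,h^1\})$ is a signal for the conjunction of two bits. Hence Boolean circuits can be simulated with a constant factor in size and no loss of amplitude. Moreover, if $|g|,|g'|\le A$, then

$$
\max\{\min\{g,g^0\},\min\{g',g^1\}\}=\begin{cases}g,&\beta=0,\\ g',&\beta=1.\end{cases}\tag{1}
$$

We use (1) to add linear forms whose coefficients depend on $\lambda$. Suppose that

$$
r^0=\lambda,\qquad r^{s+1}=B_sr^s,\qquad B_s=\sum_{\nu=1}^{n_s}\beta_{s\nu}F_{s\nu}.\tag{2}
$$

Here each $F_{s\nu}$ is a fixed integer matrix, possibly rectangular, with one nonzero entry, of absolute value at most $\phi_s$. The bits $\beta_{s\nu}$ may depend on $\lambda$ and are given by signals of amplitude $A_s$.

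For a gate $g$ and a fixed integer vector $w$, define a subcircuit $\mathrm{Add}_s(g,w)$ recursively. Let $\mathrm{Add}_0(g,w)=g+w^T\lambda$. To obtain $\mathrm{Add}_{s+1}(g,w)$, start with $h_0=g$. For $\nu=1,\dots,n_s$, let $h_\nu$ be the selection (1) between $h_{\nu-1}$ and $\mathrm{Add}_s(h_{\nu-1},F_{s\nu}^Tw)$ according to $\beta_{s\nu}$. The output is $h_{n_s}$. All these subcircuits share the same signals.

**Lemma 2.2** *Apart from the signals, $\mathrm{Add}_s(g,w)$ has at most $4^sn_0\cdots n_{s-1}$ gates. Its value is $g+w^Tr^s$, provided that*

$$
A_j\ \ge\ |g|+\phi_0\cdots\phi_{s-1}\|w\|_1\sum_{l=j}^{s-1}n_l\|r^l\|\qquad\text{for all } j<s.\tag{3}
$$

*Proof* The sizes satisfy $\sigma_0=1$ and $\sigma_{s+1}=n_s(\sigma_s+3)\le4n_s\sigma_s$.

The value is correct for $s=0$. Assume the claim for $s$, and assume (3) for $s+1$. We have $\|F_{s\nu}^Tw\|_1\le\phi_s\|w\|_1$. If the first $\nu-1$ selections are correct, then
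$$|h_{\nu-1}|\le|g|+(\nu-1)\phi_s\|w\|_1\|r^s\|,$$
so the next call of $\mathrm{Add}_s$ satisfies (3). Both arguments of the next selection have absolute value at most $|g|+n_s\phi_s\|w\|_1\|r^s\|\le A_s$, and (1) applies. The output is therefore $g+\sum_\nu\beta_{s\nu}w^TF_{s\nu}r^s=g+w^Tr^{s+1}$. □

## 3 Universal Networks for Multiobjective Linear Programming

The construction reads an approximation of the direction of $r^s$, finds a nearby integer direction, and passes to the quotient by that direction. The dimension drops by one at each level.

We need the following published facts. In fixed dimension, a shortest nonzero vector of a lattice with a $P$-bit basis can be found with $P(\log P)^{O(1)}$ bit operations [18]. The same bound holds for the extended greatest common divisor [19]. A Turing machine computation of length $t$ is simulated by a Boolean circuit of size $O(t\log t)$ [20]. The next lemma is a step of the method in [16], applied to approximate input.

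**Lemma 3.1** *Let $d\le k$ and $N$ be positive integers, let $Q=(4(d+1)N)^{d+1}$, and let $P=\lceil\log(8NQ)\rceil$. There is a Boolean circuit of size $P(\log P)^{O(1)}$ with the following property. Suppose that $0\ne r\in\mathbb R^d$, $\alpha\in2^{-P}\mathbb Z^d$ and $\bigl\|\alpha-r/\|r\|\bigr\|\le2^{1-P}$. On input $\alpha$, the circuit returns a unimodular matrix $U$ such that the entries of $U$ and $U^{-1}$ have $O(P)$ bits, and the first column $p$ of $U^{-1}$ satisfies*

$$
\zeta^Tr\ge0\ \Longrightarrow\ \zeta^Tp\ge0\qquad\text{for all }\zeta\in\mathbb Z^d\text{ with }\|\zeta\|_1\le N.\tag{4}
$$

*Proof* The lattice $\{(q\alpha-p',q/Q):q\in\mathbb Z,\ p'\in\mathbb Z^d\}$ has determinant $1/Q$. By Minkowski's theorem, a shortest nonzero vector has Euclidean length at most $\sqrt{d+1}\,Q^{-1/(d+1)}\le1/(4N)$. For this vector $q\neq0$, and we may assume $1\le q\le Q$. Then
$$\bigl\|qr/\|r\|-p'\bigr\|\le1/(2N).$$
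Thus $p'\ne0$, and $\zeta^Tr\ge0$ implies $\zeta^Tp'\ge-1/2$. By integrality, $\zeta^Tp'\ge0$. Divide $p'$ by the greatest common divisor of its entries to obtain $p$. Then $d-1$ extended gcd computations give a unimodular $U$ with $Up=e_1$ and the stated bounds. □

At level $s$ we apply this lemma to $r^s\in\mathbb R^{k-s}$, with parameters $N_s,P_s$, and obtain $U_s$. Let $B_s$ be $U_s$ without its first row, and write

$$U_s^{-1}=(p^s\mid C_s),\qquad \xi_s=(U_sr^s)_1,\qquad J_s=C_0\cdots C_{s-1},\qquad v^s=J_sp^s,$$

where $J_0=I$. Since $r^s=\xi_sp^s+C_sr^{s+1}$, we have

$$
\lambda=\sum_{l<s}\xi_lv^l+J_sr^s.\tag{5}
$$

For $s=k$ the last term is absent.

Choose $N_0,N_1,\dots$ successively, so that $N_s\ge\|J_s^Tz\|_1$ for all $z\in Z_L$ and all matrices that the earlier levels can return. There are at most $k$ levels, so we can take $N_s=2^{O(L)}$. Then $P_s=O(L)$, and all the matrices have $O(L)$-bit entries. Binary expansion puts $B_s$ in the form (2) with $n_s=O(L)$ and $\phi_s=2^{O(L)}$. Writing $\rho_s=\|r^s\|$, we also have $\rho_l\le2^{O(L)}\rho_j$ for $l\ge j$.

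A continuous function cannot round correctly everywhere, so we use several offsets. Let $T=4k^2+1$ and fix $\tau_s\in\{0,\dots,T-1\}$ for each level. Put $a_s=2^{\kappa L(k-s)}$, where $\kappa$ is a sufficiently large integer constant.

**Construction 3.1** (Level $s$; we write $P=P_s$ and $\gamma=2a_sT\rho_s$)

Step 1. For each coordinate $i$ of $r^s$, build gates for $\pm\psi_0,\dots,\pm\psi_P$, where
$$\psi_0=2a_s(T2^Pr^s_i+\tau_s\rho_s),\qquad \psi_{j+1}=|\psi_j|-2^{P-j}\gamma.$$
Here $\pm|\psi_j|$ are the maximum and minimum of $\psi_j$ and $-\psi_j$. For an integer $c\ge0$, the values $g\pm c\rho_s$ are the maximum and minimum of the gates $\mathrm{Add}_s(g,\pm ce_l)$ over all coordinates $l$ and both signs.

Step 2. Regard $(-\psi_j,\psi_j)$ as a signal for the sign $\epsilon_j$ of $\psi_j$. Simulate a Boolean circuit computing
$$\alpha_i=\sum_{j=0}^{P}\epsilon_0\cdots\epsilon_j2^{-j}.$$

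Step 3. Simulate the circuit of Lemma 3.1 on $\alpha$. Use the resulting signals for $B_s$ in $\mathrm{Add}_{s+1}$.

These formulas define the intended values recursively. We say that level $s$ *succeeds* at $\lambda$ if all earlier levels succeed, $r^s\ne0$, and every number $2^Pr_i^s/\rho_s+\tau_s/T$ has distance greater than $1/(2T)$ from $\mathbb Z$.

**Lemma 3.2** *Level $s$ has $O(L^{s+1})+L(\log L)^{O(1)}$ gates, and the following hold.*

(i) *If the earlier levels succeed and $r^s\ne0$, then level $s$ succeeds for all but at most $2k$ choices of $\tau_s$.*

(ii) *If level $s$ succeeds at $\lambda$, then its gates have the intended values and its signals have amplitude $a_s\rho_s$. It succeeds with the same $U_0,\dots,U_s$ in a neighborhood of $\lambda$.*

(iii) *If level $s$ succeeds, $z\in Z_L$ and $z^T\lambda\ge0$, then the first nonzero number among $z^Tv^0,\dots,z^Tv^s$, if there is one, is positive.*

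*Proof* Step 1 calls $\mathrm{Add}_s$ $O(L)$ times, so the size follows from Lemmas 2.2 and 3.1. Each coordinate excludes at most two offsets, which gives (i).

For (ii) we use induction on $s$. Every call in Step 1 has $|g|\le2^{O(L)}a_s\rho_s$ and $\|w\|_1\le2^{O(L)}a_s$. The right side of (3) is therefore at most $2^{O(L)}a_s\rho_j$, with a constant independent of $\kappa$. For large $\kappa$ this is at most $a_j\rho_j$ for all $j<s$, so Step 1 is correct.

Each $\psi_j/\gamma$ is congruent to $\pm\psi_0/\gamma$ modulo 1. Hence $|\psi_j|>\gamma/(2T)=a_s\rho_s$, which is the required amplitude. Induction on $j$ gives $|\psi_j|\le2^{P+1-j}\gamma$ for $j\le P+1$. Unfolding the identities $\psi_j=\epsilon_j(\psi_{j+1}+2^{P-j}\gamma)$ now yields $|\psi_0/\gamma-2^P\alpha_i|\le1$. Thus $|\alpha_i-r_i^s/\rho_s|\le2^{1-P}$, and Lemma 3.1 applies. Success and the signs $\epsilon_j$ are given by strict inequalities, so they persist near $\lambda$.

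For (iii), suppose that $z^Tv^l=0$ for all $l<j$, where $j\le s$, and put $\zeta=J_j^Tz$. By (5), $\zeta^Tr^j=z^T\lambda\ge0$. By (4), $z^Tv^j=\zeta^Tp^j\ge0$. □

**Theorem 3.1** *For fixed $k\ge2$, an $L$-universal network with integer data can be constructed in time polynomial in $L$. It is uncapacitated, acyclic and nondegenerate. It has $O(L^{k-1})$ arcs if $k\ge3$, and $L(\log L)^{O(1)}$ arcs if $k=2$.*

*Proof* For each of the $T^{k-1}$ choices of offsets, build levels $0,\dots,k-2$ and the final gate
$$\max\{g_0,\mathrm{Add}_{k-1}(g_0,1)\}.$$
Apply Lemma 2.1 to the union of these circuits. Lemmas 2.2 and 3.2 give the size. The costs have $O(L)$ bits, and the number of bits of a supply is at most linear in the number of nodes.

Suppose that a hyperplane $z^T\lambda=0$ with $z\in Z_L$ meets the interior of a cell. Choose $\lambda$ in the intersection so that all integer vectors orthogonal to $\lambda$ are parallel to $z$. For $s\le k-2$, the integer matrix $B_{s-1}\cdots B_0$ has rank $k-s\ge2$, so $r^s\neq0$. By Lemma 3.2(i), all levels succeed for some choice of offsets.

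Part (iii), applied to $\pm z$, gives $z^Tv^0=\dots=z^Tv^{k-2}=0$. By part (ii) and (5),
$$z^T\lambda'=(z^TJ_{k-1})\,r^{k-1}(\lambda')$$
for all $\lambda'$ near $\lambda$. Thus $r^{k-1}$ is locally a nonzero multiple of $z^T\lambda'$. The final call satisfies (3) by the choice of $\kappa$, so the final gate equals $\max\{0,r^{k-1}\}$ near $\lambda$. This function is not linear there, contrary to Lemma 2.1. □

**Corollary 3.1** *For fixed $k$ and every $\ell$, there is one network of encoding length polynomial in $\ell$ with the following property. Take any feasible $k$-objective linear program with bounded feasible set, or any feasible $k$-objective 0–1 linear program, with rational data of encoding length at most $\ell$. On each cell of the network, some solution of that program is optimal for all weights in the cell.*

*Proof* Consider differences of objective vectors of vertices, or of 0–1 solutions. After clearing denominators, the nonzero differences lie in $Z_L$ for some $L$ polynomial in $\ell$. Their weighted values do not change sign in the interior of a cell. □

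The factor $L$ spent at each level is essentially unavoidable.

**Theorem 3.2** *For fixed $k\geq 2$, every $L$-universal network has $\Omega\bigl((L/\log^2L)^{k-1}\bigr)$ arcs, even if arbitrary real costs, supplies and capacities are allowed.*

*Proof* Let the network have at most $m$ arcs. We may assume that $L$ is large and $2\le m\le L^k$. Put $D=\lfloor2^{L/k}\rfloor$, and let $h$ be the largest integer with $k(2m+1)^{2h+1}<D$. Then $h=\Omega(L/\log L)$ and $\varepsilon:=(\log m)/h\le1$. We proceed in three steps.

(i) *Nested subgraphs.* For $\lambda>0$, let $G(\lambda)$ consist of the arcs that are strictly between their bounds in some optimal flow. By averaging, one optimal flow has this property for all of them. Hence the cost of every cycle in $G(\lambda)$ is orthogonal to $\lambda$.

Cycles of negative weighted cost remain negative under a small change of $\lambda$. Therefore, for $\lambda'$ close to $\lambda$, every optimal flow of $\mathrm P(\lambda')$ is optimal for $\mathrm P(\lambda)$. In particular, $G(\lambda')\subseteq G(\lambda)$.

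Start with $\lambda^0=0$ and $G_0=E$. Given $G_s$, let $H_s$ be a smallest set of arcs meeting all its cycles of nonzero cost vector. Two cycles of $G_s$ that use the same arcs of $H_s$ in the same directions have equal costs, since their difference is a circulation in $G_s\setminus H_s$. Thus the cycles using at most $2h+1$ arcs of $H_s$ have at most $(2m+1)^{2h+1}$ different costs.

A nonzero vector is orthogonal to $\mu(t)=(1,t,\dots,t^{k-1})^T$ for at most $k-1$ values of $t$. We can therefore choose $t_{s+1}\in\{1,\dots,D\}$ such that $\mu(t_{s+1})$ is orthogonal to none of the nonzero costs just counted. Set
$$\lambda^{s+1}=\lambda^s+\delta\mu(t_{s+1}),\qquad G_{s+1}=G(\lambda^{s+1}),$$
with $\delta>0$ so small that $G_{s+1}\subseteq G_s$. Cycle costs in $G_{s+1}$ are orthogonal to $\lambda^s$ and $\lambda^{s+1}$, hence to $\mu(t_{s+1})$. So every cycle of nonzero cost in $G_{s+1}$ uses more than $2h+1$ arcs of $H_s$.

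(ii) *The inequality $|H_{s+1}|\le\varepsilon|H_s|$.* In $G_{s+1}$, ignore directions, and give arcs of $H_s$ length 1 and all others length 0. Consider a ball of integer radius $i\le h$ about a node. The fundamental cycles of a shortest path tree in this ball have length at most $2h+1$, so they have cost 0. Consequently all cycles in the ball have cost 0.

Let $q_i$ count the arcs of $H_s$ inside the ball of radius $i$, and let $q_i'$ count the arcs with exactly one end in it. Then $q_{i+1}\ge q_i+q_i'$. If $q_i'>\varepsilon q_i$ for all $0\le i\le h$, then $q_1\ge1$ and
$$q_{h+1}>(1+\varepsilon)^h\ge2^{\varepsilon h}=m,$$
which is impossible. Choose a radius with $q_i'\le\varepsilon q_i$, mark the boundary arcs, remove the ball, and repeat in the remaining graph. At most $\varepsilon|H_s|$ arcs are marked, and they meet every cycle of nonzero cost.

(iii) *The last subgraph.* The coefficient vector of $\prod_{s=1}^{k-1}(t-t_s)$ is orthogonal to $\lambda^{k-1}$. It lies in $Z_L$, since $(D+1)^{k-1}\le2^L$. By universality, the positive vector $\lambda^{k-1}$ is not interior to a cell.

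It follows that two optimal flows for $\lambda^{k-1}$ have different objective vectors. Otherwise, by (i), the same objective vector would be optimal at all nearby weights. The difference of these flows is a circulation in $G_{k-1}$ of nonzero cost. Hence
$$1\le|H_{k-1}|\le\varepsilon^{k-1}m,$$
and $m\ge(h/\log m)^{k-1}$. □

With one more level we can prescribe a dual variable exactly.

**Theorem 3.3** *For fixed $k\ge2$ there is a constant $c_k$ with the following property. Let $f:\mathbb R^k\to\mathbb R$ be continuous and agree at each point with some form $y^T\lambda$, where $y\in\mathbb Z^k$ and $\|y\|\le2^{L-1}$. Suppose that a Boolean circuit with $t$ gates evaluates $f$ on integer vectors with $c_kL$-bit entries. Then one can construct in polynomial time an uncapacitated acyclic network with integer data and $O(L^k+t)$ arcs, and a node $v$, such that the unique optimal dual solution satisfies*
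$$u_v(\lambda)=f(\lambda)\qquad\text{for all }\lambda\in\mathbb R^k.$$

*Proof* In an open region of the arrangement defined by $Z_L$, no two of the admissible forms agree at any point. By continuity, $f$ is a single form on the closure of the region.

Let the coordinates of $\lambda$ be linearly independent over $\mathbb Q$, and let $y$ be the gradient of $f$ on its region. Suppose that levels $0,\dots,k-1$ succeed. Fix in advance an integer $\Gamma=2^{O(L)}$ exceeding all possible values $|z^Tv^l|$ with $z\in Z_L$, and put
$$\omega^{-1}=0,\qquad \omega^s=\Gamma\omega^{s-1}+v^s.$$
By Lemma 3.2(iii), $z^T\lambda>0$ implies $z^T\omega^s\ge0$ for all $z\in Z_L$. So $\omega^s$ belongs to the closure of the region of $\lambda$, and

$$\theta_s:=f(\omega^s)-\Gamma f(\omega^{s-1})=y^Tv^s.$$

By (5), $f(\lambda)=\sum_{s<k}\theta_s\xi_s$.

The vector $\omega^s$ has $O(L)$-bit entries, which determines $c_k$. The integer $\theta_s$ has $O(L)$ bits and depends only on $U_0,\dots,U_s$. The signals for these matrices all have amplitude $a_s\rho_s$, because $a_j\rho_j\ge a_s\rho_s$ for $j\le s$. With $O(L^2+t)$ further gates we obtain signals of that amplitude for the row $\theta_se_1^TU_s$. Using this row in place of $B_s$ in Lemma 2.2 gives a subcircuit of size $O(L^{s+1})$ that adds $\theta_s\xi_s$ to a gate.

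Starting from $g_0$, perform these additions in the order $s=k-1,\dots,0$. The input to the addition at level $s$ has absolute value at most $2^{O(L)}\rho_s$. For $j\le s$, the right side of (3) is therefore at most $2^{O(L)}\rho_j$, which is at most $a_j\rho_j$ for large $\kappa$. Thus the output is $f(\lambda)$.

Build this circuit for all $T^k$ choices of offsets. For our $\lambda$, no $r^s$ vanishes. By Lemma 3.2(i), the fraction of choices for which all levels succeed is at least $1-2k^2/T>1/2$. The median of the outputs is therefore $f(\lambda)$, and it takes a constant number of min and max gates.

The median and $f$ are continuous and agree on a dense set, so they agree everywhere. Lemma 2.1 completes the proof. □

**Corollary 3.2** *Let $k$ be fixed and let $Y\subset\mathbb R^k$ be a polytope with integer vertices of norm at most $2^{L-1}$. Suppose that $f(\lambda)=\min_{y\in Y}\lambda^Ty$ is evaluated by a circuit with $t$ gates as in Theorem 3.3. There are two network problems with $O(L^k+t)$ arcs, differing only by one unit to be shipped from node 0 to a node $v$, whose sets of objective vectors satisfy $Y+Y_1=Y_2$.*

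*Proof* Use the network of Theorem 3.3 and its modification in Lemma 2.1. Their optimal values differ by $u_v(\lambda)=f(\lambda)$ for all $\lambda\in\mathbb R^k$. A polytope is determined by its minimum values in all directions, and these values add under Minkowski sums. □

This gives networks of polynomial size for every 0–1 problem with a fixed number of integer linear objectives whose single objective version is solvable in polynomial time for arbitrary integer costs. Examples are nonbipartite matching and matroid intersection.

## 4 Illustrative Example

We first illustrate Lemma 2.1 with $g_1=\lambda_1-\lambda_2$ and $g_2=\max\{g_0,g_1\}$. The network has the arc $(0,1)$ of cost $(1,-1)^T$ and the arcs $(2,0),(2,1)$ of cost 0, with $b_1=4$ and $b_2=-2$. Its optimal value is $4g_1-2g_2$. Replacing $b_2$ by $-1$ raises this value by exactly $g_2$.

To illustrate the levels, take $k=3$ and $\lambda=(1,2+\varepsilon,3+2\varepsilon)^T$ with a very small $\varepsilon>0$. The first level finds $p^0=(1,2,3)^T$, and we may take
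$$r^1=(\lambda_2-2\lambda_1,\ \lambda_3-3\lambda_1)^T=(\varepsilon,2\varepsilon)^T.$$
The second level works at scale $\varepsilon$ and finds $p^1=(1,2)^T$. Up to sign, it produces
$$r^2=r^1_2-2r^1_1=\lambda_1-2\lambda_2+\lambda_3.$$
The final gate makes the plane $r^2=0$ a cell boundary near $\lambda$. At other weights, the same gate produces other planes.

## 5 The Special Case of Costs Zero and One

For small costs we use many levels and write the matrices in (2) in unary. The dimension no longer drops. Instead, each level maps many disjoint cones onto the open cone
$$\mathcal K=\{r\in\mathbb R^k: r_i>\mathbf 1^Tr/(4k)\ \text{ for all } i\}.$$
Here $\mathbf 1$ is the vector of ones. All vectors in $\mathcal K$ are positive.

**Lemma 5.1** *There are constants $c,K>0$ and $R_*>1$ such that, for every $R\ge R_*$, there is a set $\mathcal B(R)$ of at least $cR^{k(k-1)}$ nonsingular integer $k\times k$ matrices with the following properties. Their entries have absolute value at most $KR$. If $B\in\mathcal B(R)$ and $Br\in\mathcal K$, then $r\in\mathcal K$, $\|Br\|_1\le\|r\|_1/4$, and*

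$$
\min_i(Br)_i\ge R^{1-k}\|r\|_1,\qquad \min_i(B'r)_i\le-R^{1-k}\|r\|_1\quad\text{for all }B'\in\mathcal B(R)\setminus\{B\}.\tag{6}
$$

*Proof* Let $\Delta=\{p:\mathbf 1^Tp=1,\ p_i\ge1/(2k)\ \forall i\}$, with its uniform probability measure. For $p\in\Delta$ define the norm
$$\|z\|_p=\max\{\|z\|/R,\ R^{k-1}|z^Tp|\}.$$
For large $R$, its unit ball contains all $z$ with $|z_i|\le R/(4k)$ for $i<k$ and $|z^Tp|\le R^{1-k}$. Its volume is thus at least $(2k)^{1-k}$.

For $z\neq0$, the set of $p$ with $|z^Tp|\le\delta$ has measure $O(\delta/\|z\|)$. Hence the set of $p$ admitting a nonzero integer $z$ with $\|z\|_p\le\eta$ has measure at most
$$\sum_{0<\|z\|\le\eta R}O\bigl(\eta R^{1-k}/\|z\|\bigr)=O(\eta^k).$$
Fix $\eta>0$ so that this is at most $1/2$, and call the remaining points *good*.

By Minkowski's second theorem [21], the product of the successive minima of $\mathbb Z^k$ for a norm is at most $2^k$ divided by the volume of its unit ball. For good $p$, all successive minima are therefore bounded by a constant. Rounding coordinates with respect to vectors attaining them shows that every real vector is within $\|\cdot\|_p$-distance $\chi$ of $\mathbb Z^k$, for a constant $\chi\ge1$.

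For good $p$, let row $i$ of $B=B(p)$ be an integer vector within this distance of
$$8k\chi\bigl(R^{1-k}\mathbf 1+R(e_i-p_i\mathbf 1)\bigr).$$
Its entries are $O(R)$. For $r=p+R^{-k}h$ with $\mathbf 1^Th=0$, we obtain
$$\bigl|R^{k-1}(Br)_i-8k\chi(1+h_i)\bigr|\le\chi(1+\|h\|_1).$$
In particular, $Bp>0$. Since $\min_ih_i\le-\|h\|_1/(2k)$, we also obtain

$$
\|h\|_1\ge4k\ \Longrightarrow\ \min_i(Br)_i\le-R^{1-k},\tag{7}
$$
$$
\|h\|_1\le4k\ \Longrightarrow\ 3k^2\chi\le R^{k-1}\mathbf 1^TBr\le13k^2\chi.\tag{8}
$$

We claim that $Bx\ge0$ and $x\neq0$ imply $\mathbf 1^Tx>0$. Otherwise, $x'=x-(\mathbf 1^Tx)p$ satisfies $Bx'\ge0$ and $\mathbf 1^Tx'=0$, and it is nonzero because $Bp>0$. Then $B(p+tx')>0$ for all $t\ge0$, contradicting (7). Applying the claim to $\pm x$ in the kernel shows that $B$ is nonsingular.

Choose a maximal set of good points with pairwise $\ell_1$-distances at least $8kR^{-k}$. The balls of this radius about them cover half of the $(k-1)$-dimensional set $\Delta$, so there are $\Omega(R^{k(k-1)})$ points. Let $\mathcal B(R)$ consist of their matrices. These are distinct by (7).

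Finally, let $B(p)r\in\mathcal K$. By the claim we may normalize $\mathbf 1^Tr=1$. By (7), $\|r-p\|_1<4kR^{-k}$, so $r\in\mathcal K$ for large $R$. Now (8) gives $\|Br\|_1\le1/4$ for large $R$ and, with the definition of $\mathcal K$, the first inequality in (6). Every other chosen point has distance at least $4kR^{-k}$ from $r$, so (7) gives the second. □

**Theorem 5.1** *Fix $k\ge2$. Among network problems with at most $m$ arcs, cost vectors in $\{0,1\}^k$, and unrestricted supplies and capacities, the largest number of efficient extreme points is $O(m^{k(k-1)})$ and at least*
$$m^{k(k-1)}/(\log m)^{O(1)}.$$
*The lower bound is attained by uncapacitated networks with integer supplies of $O(m)$ bits in which every cost vector is 0 or a unit vector.*

*Proof* Cycle costs lie in $\{-m,\dots,m\}^k$. The $O(m^k)$ hyperplanes orthogonal to the nonzero ones divide $\mathbb R^k$ into $O(m^{k(k-1)})$ open regions. The set of optimal flows is constant on each region, and the interior of each cell meets a region. This proves the upper bound. For the lower bound we proceed in three steps.

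(i) *The cones.* Let $W$ be large and $a=k^2+k+1$. Define
$$W_0=W,\qquad R_s=W_s^{1/a},\qquad W_{s+1}=W_s/R_s.$$
Let $S$ be the first index with $R_S<R_*$. Then $S=O(\log\log W)$ and $R_0\cdots R_{S-1}=W/W_S=\Omega(W)$.

For each sequence of matrices $B_s\in\mathcal B(R_s)$, $s<S$, consider the nonempty open cone
$$\{\lambda:B_{S-1}\cdots B_0\lambda\in\mathcal K\}.\tag{9}$$
On this cone, all vectors $r^s=B_{s-1}\cdots B_0\lambda$ lie in $\mathcal K$, by Lemma 5.1 and backward induction. Different sequences give disjoint cones, by (6) at the first index where they differ. In particular, their matrix products are different. The number of sequences is at least

$$c^S(W/W_S)^{k(k-1)}\ \geq\ W^{k(k-1)}/(\log W)^{O(1)}.\tag{10}$$

(ii) *A circuit computing $r^S$ on all these cones.* In (2), take $\lceil KR_s\rceil$ copies of each matrix $\pm e_ie_j^T$. Then $\phi_s=1$, and $n_s=2k^2\lceil KR_s\rceil$ is nonincreasing in $s$. We construct signals of amplitude $A_s=4n_s\|r^s\|_1$ level by level, using only calls $\mathrm{Add}_s(g,\pm e_j)$.

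First build gates for $\pm A_s$ by repeated addition of the positive coordinates of $r^s$. Put $M_s=\lceil4n_sR_s^{k-1}\rceil$. For each $B\in\mathcal B(R_s)$ and each $i$, start from $g_0$ and repeat the following $M_s$ times: add $(Br^s)_i$ by at most $n_s$ calls, and truncate the result to $[-A_s,A_s]$ by a min gate and a max gate. The increment is the same each time, so the final value is the truncation of $M_s(Br^s)_i$.

Let $D_B$ be the minimum of these values over $i$. By (6), $D_B=A_s$ if $B=B_s$, and $D_B=-A_s$ otherwise. Fix a representation (2) for each $B$. For each index $\nu$ and each $\beta\in\{0,1\}$, let $g^\beta$ be the maximum of $-A_s$ and of the gates $D_B$ for which bit $\nu$ of $B$ equals $\beta$. Then $(g^0,g^1)$ is the required signal for $\beta_{s\nu}$.

We must check (3). Because of the truncations, every call at level $s$ has $|g|\le5n_s\|r^s\|_1$. For $j<s$, the inequalities $\|r^{l+1}\|_1\le\|r^l\|_1/4$ give
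$$|g|+\sum_{l=j}^{s-1}n_l\|r^l\|\le\Bigl(\frac54+\frac43\Bigr)n_j\|r^j\|_1\le A_j.$$
The same estimate covers the $k$ output gates $\mathrm{Add}_S(g_0,e_i)$. On every cone (9), these gates therefore equal the coordinates of $B_{S-1}\cdots B_0\lambda$.

We have $|\mathcal B(R_s)|=O(R_s^{k^2})$ and $M_s=O(R_s^k)$. Level $s$ thus uses $O(R_s^a)=O(W_s)$ calls and further gates. By Lemma 2.2, each call has at most $2^{O(s)}W/W_s$ gates. The whole circuit has at most $2^{O(S)}W=W(\log W)^{O(1)}$ gates.

(iii) *The network.* Apply Lemma 2.1. The output gates are linear on each cell, so the interior of a cell meets at most one cone (9). Every such cone consists of positive vectors and meets the interior of some cell. Hence (10) is a lower bound on the number of efficient extreme points.

All arc costs are 0 or $\pm e_i$, and all feasible flows are bounded by an integer $U$ whose length is linear in the size of the circuit. Replace each arc $(v,w)$ of cost $-e_i$ by a new node with supply $U$, an arc from it to $w$ of cost 0, and an arc from it to $v$ of cost $e_i$. Increase $b_v$ by $U$. A flow $x$ on the old arc corresponds to flows $x$ and $U-x$ on the new arcs, so this only translates the set of objective vectors.

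Choosing $W=m/(\log m)^{c'}$ with a sufficiently large constant $c'$ completes the proof. □

## 6 Concluding Remarks

For a fixed number of objectives and supplies encoded in binary, network structure does not make the weight space decomposition coarser than that of a general linear program, up to a polynomial change in size. It does not simplify the dual solution either, apart from integrality of its coefficients. Since the dual optimum in Theorem 3.3 is unique, this holds for every pivoting or branching rule. Small costs do give a polynomial number of cells, but its exponent is $k(k-1)$. Any method that lists the decomposition, including that of [4], may have to produce $m^{6-o(1)}$ cells for three criteria with costs 0 and 1.

Our networks refine a given decomposition and in general have many additional cells. The results are therefore consistent with output-sensitive algorithms such as [3]. We have not determined the logarithmic factors in Theorems 3.1, 3.2 and 5.1. It would also be interesting to know how large the supplies must be for the exponent $k(k-1)$ to be reached.
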